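# A Sharp Convergence Rate for Linear SVM in Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two Gaussian classes with a common covariance $\Sigma$, the population version of the linear support vector machine (SVM) is a constant rule on one side of an explicit curve in the parameter space. We show that this curve limits how fast the SVM approaches its unpenalized population version. Let $n$ be the sample size and $d$ the dimension, with $d/n$ below a small constant, and let the tuning parameter lie between $0$ and $\lambda_{\min}(\Sigma)/n$. Over all class means and priors, the largest expected distance between the error rate of the SVM and its limit has the exact order
$$(\log n/n)^{1/10}+(d/n)^{(3-\sqrt5)/4}.$$
The first term is also a lower bound for every tuning method and every estimator of the limit. For a fixed univariate problem on the curve, we find the limit distribution: the slope converges at the rate $(\log n)^{-1/2}$ and the error rate at the rate $n^{-1/8+o(1)}$.

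**Keywords:** Class imbalance, convergence rate, Gaussian linear discriminant analysis, minimax lower bound, support vector machines.

## 1. Introduction

Let $X\in\mathbb R^d$ be an input vector with label $Y\in\{-1,1\}$, and let $\pi_1=\mathrm{pr}(Y=1)$ and $\pi_0=\mathrm{pr}(Y=-1)$ be positive. We suppose that the two classes are Gaussian, with distinct means and a common nonsingular covariance $\Sigma$. Write $\theta>0$ for the Mahalanobis distance between the means and $\rho=\log(\pi_1/\pi_0)$. The error rate of a decision function $f$ is $R(f)=\mathrm{pr}\{\mathrm{sign}f(X)\ne Y\}$. Its smallest value is the Bayes risk $R_B$, which a linear function attains in this model.

Given independent observations $(x_i,y_i)$, $i=1,\dots,n$, the linear support vector machine (SVM) of Cortes and Vapnik (1995) is a function $\hat f(x)=\hat w\cdot x+\hat b$ that minimizes
$$\frac1n\sum_{i=1}^n\{1-y_i(w\cdot x_i+b)\}_++\lambda\|w\|^2 .$$
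Any measurable choice of minimizer is allowed. Its population version $\bar f$ minimizes the hinge risk $E\{1-Yf(X)\}_+$ over linear functions. Unless stated otherwise, we assume
$$0\le\lambda\le\lambda_{\min}(\Sigma)/n,\tag{1.1}$$
where $\lambda_{\min}$ is the smallest eigenvalue. This includes the unpenalized SVM, and the order $1/n$ corresponds to a fixed cost per slack variable.

Jeon (2013) showed for $d=1$ that $\bar f$ is unique, and that it is constant exactly when
$$\theta\le\theta_c(\rho)=e^{|\rho|}\phi\{\Phi^{-1}(e^{-|\rho|})\},\tag{1.2}$$
where $\phi$ and $\Phi$ are the standard normal pdf and cdf. That paper passes from $\bar f$ to $\hat f$ by an almost sure convergence theorem of Li and Duan (1989), which gives no rate. Constant solutions in finite samples were studied by Rifkin *et al.* (1999). Chang *et al.* (2026) proved slope consistency in binary choice models under a condition that excludes severe imbalance.

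Rates are known when the slope of $\bar f$ is nonzero and the Hessian of the hinge risk is positive definite. Under such conditions Koo *et al.* (2008) proved root-$n$ normality of the coefficients, Jiang *et al.* (2008) developed root-$n$ inference for the limiting error rate, and Zhang *et al.* (2016) obtained the rate $(d/n)^{1/2}$ for a growing number of relevant variables. Kammoun and Alouini (2020) computed limits of the error rate when $d$ is proportional to $n$.

We know of no earlier rate that holds on the curve $\theta=\theta_c(\rho)$, or uniformly over the Gaussian model. A natural guess is $(d/n)^{1/2}$, since the linear rule with the smallest training error approaches $R_B$ uniformly at that rate. In this paper we show that, under (1.1) and for $d/n$ below an absolute constant,
$$\sup_{\theta,\rho}E|R(\hat f)-R(\bar f)|\ \asymp\ \Big(\frac{\log n}{n}\Big)^{1/10}+\Big(\frac dn\Big)^{\gamma},\qquad\gamma=\frac{3-\sqrt5}{4}=0.1909\ldots\tag{1.3}$$
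Thus Jeon's population analysis describes the error rate of the sample SVM uniformly, with the accuracy (1.3) and no better. Section 2 proves (1.3), shows that no method avoids its first term, and gives the limit distribution on the curve for $d=1$. Section 3 discusses the scope of the results.

## 2. Convergence Rate of Linear SVM

We first determine how sensitive $R(\bar f)$ is to $(\theta,\rho)$. We then show that $\hat f$ behaves like the population SVM of a perturbed problem. The main results are Propositions 3, 4 and 5.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. Put $\bar\Phi=1-\Phi$, $\varepsilon=d/n$ and $\ell=\log(1/\varepsilon)$. Except in Proposition 3, $\varepsilon$ is assumed to be below a sufficiently small absolute constant.

By exchanging the labels we may take $\rho\ge0$. After an affine change of coordinates,
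$$x_i=\theta e_1+z_i\ \text{ if }y_i=1\ (\text{class }1),\qquad x_i=-z_i\ \text{ if }y_i=-1\ (\text{class }0),$$
where $e_1$ is the first coordinate vector and the $z_i$ are independent $N(0,I_d)$ vectors, independent of the labels. By (1.1), the penalty becomes $w\cdot\Lambda w$ with $0\preceq\Lambda\preceq I_d/n$.

For $f(x)=w\cdot x+b$ with $w\neq0$, set $\omega=w/\|w\|$, $u_0=(1+b)/\|w\|$ and $u_1=(1-b)/\|w\|-\theta\,\omega\cdot e_1$. For observation $i$ in class $j$,
$$1-y_if(x_i)=\|w\|(u_j-\omega\cdot z_i),\qquad 2/\|w\|=u_0+u_1+\theta\,\omega\cdot e_1.\tag{2.1}$$
It follows that
$$R(f)=\pi_0\Phi\Big(t-\frac{\theta\,\omega\cdot e_1}2\Big)+\pi_1\Phi\Big(-t-\frac{\theta\,\omega\cdot e_1}2\Big),\qquad t=\frac{u_0-u_1}2.\tag{2.2}$$

We use some standard facts about the normal distribution. For $Z\sim N(0,1)$, the function $m(u)=\phi(u)/\Phi(u)=-E(Z\mid Z<u)$ is a decreasing bijection from $(-\infty,\infty]$ to $[0,\infty)$, with $m'(u)=-m(u)\{u+m(u)\}$. The function $u+m(u)$ is positive, and it increases because its derivative is $\mathrm{var}(Z\mid Z<u)$. Also,
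$$u+m(u)=u_++O(1),\qquad u+m(u)\gtrsim\{1+m(u)\}^{-1}.\tag{2.3}$$
The function $J(p)=\phi\{\Phi^{-1}(p)\}$ is concave, symmetric about $1/2$, and satisfies $p(1-p)\lesssim J(p)\lesssim p\sqrt{\log(e/p)}$.

Define $g$ on $[0,\infty)$ by $g\{m(u)\}=-\log\Phi(u)$. Then $g(0)=0$ and $g'\{m(u)\}=1/\{u+m(u)\}$, so $g$ is increasing, convex and superadditive. The curve (1.2) is $\theta_c(\rho)=g^{-1}(|\rho|)$, and
$$\theta_c(\delta)\lesssim|\delta|\sqrt{\log(e/|\delta|)}\qquad(|\delta|\le1).\tag{2.4}$$
Put $\theta_*=\max\{\theta,\theta_c(\rho)\}$. Let $a=(a_0,a_1)=A(\theta,\rho)$ be the unique solution in $[0,\infty)^2$ of
$$a_0+a_1=\theta_*,\qquad g(a_1)-g(a_0)=\rho .\tag{2.5}$$
With $\bar u_j=m^{-1}(a_j)$, the second equation says that $\pi_0\Phi(\bar u_0)=\pi_1\Phi(\bar u_1)$. We call this common value $s$.

Finally, for $a'\in[0,\infty)\times(0,\infty)$, let $r(a')$ be the value of (2.2) at $\omega=e_1$ and $u_j=m^{-1}(a'_j)$. The function $r$ is continuous, and $r(a')=\pi_0$ when $a_0'=0$. The next proposition restates Jeon's solution in these coordinates and adds some bounds.

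**Proposition 1.** *The minimizer $\bar f$ is unique. It has error rate $r(a)$, hinge risk $2s$, and slope of norm at most $C(1+\theta)$. Moreover, $R_B\ge s/e$ and $s\lesssim\exp(-c\theta_*^2)$.*

**Proof:** A component of $w$ orthogonal to $e_1$ adds independent Gaussian noise to $f(X)$, which strictly increases the hinge risk. So the problem is univariate, and Proposition 3 and Remark 1 of Jeon (2013) give uniqueness and the criterion (1.2).

If $\theta\le\theta_c(\rho)$, then $\bar f\equiv1$, $a_0=0$ and $s=\pi_0$. Otherwise the slope is positive, and the stationarity equations are
$$\pi_0\Phi(u_0)=\pi_1\Phi(u_1),\qquad\pi_0\phi(u_0)+\pi_1\phi(u_1)=\theta\pi_1\Phi(u_1).$$
These are equivalent to (2.5). By (2.1), $2/\|\bar w\|=\sum_j(\bar u_j+a_j)$, so (2.3) bounds the slope. The hinge risk is $\|\bar w\|s\sum_j(\bar u_j+a_j)=2s$.

The Bayes risk has the form (2.2) with $\omega=e_1$. The two arguments of $\Phi$ sum to $-\theta\ge-a_0-a_1$, so $R_B\ge\pi_j\Phi(-a_j)$ for some $j$. Since $\log\Phi$ is concave,
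$$\log\Phi(-a_j)\ge E\{\log\Phi(Z)\mid Z<\bar u_j\}=\log\Phi(\bar u_j)-1 .$$
This gives $R_B\ge s/e$. The last bound follows from $s\le\Phi(\bar u_1)$, $a_1\ge\theta_*/2$ and (2.3). □

**Lemma 1.** *For all $\theta,\theta'\ge0$ and real $\rho,\rho'$, the following hold.*

*(a) $\|A(\theta,\rho)-A(\theta',\rho)\|_1=|\max\{\theta,\theta_c(\rho)\}-\max\{\theta',\theta_c(\rho)\}|$.*

*(b) $\|A(\theta,\rho)-A(\theta,\rho')\|_1\le2\theta_c(\rho-\rho')$.*

*(c) If $\rho\ge0$ and $\theta\ge\theta_c(\rho)$, then $\{\theta-\theta_c(\rho)\}/2\le a_0\le\theta-\theta_c(\rho)$.*

**Proof:** (a) For fixed $\rho$, both coordinates increase with their sum.

(b) Let $\rho'>\rho$ and $a'=A(\theta,\rho')$. If $a_1'<a_1$, then (2.5) gives $a_0'<a_0$. Both coordinates of $a$ are then positive, so $a_0+a_1=\theta$ and $a_0'+a_1'<\theta$, which is impossible. Hence $a_1'\ge a_1$, and in the same way $a_0'\le a_0$. Superadditivity now gives $g(a_1'-a_1)+g(a_0-a_0')\le\rho'-\rho$.

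(c) From $g(a_1)=g(\theta_c)+g(a_0)$ we get $\theta_c\le a_1\le\theta_c+a_0$. □

Both exponents in (1.3) come from one identity. If $(5-4\mu)(1-4\nu)=1$ and $k=5-4\mu$, then
$$\frac{u^2}2+\frac{(v-u)^2}8=\frac{\mu u^2+\nu v^2}2+\frac{(v-ku)^2}{8k}.\tag{2.6}$$
We use the two solutions
$$(\mu,\nu,k)=(0,\,1/5,\,5)\qquad\text{and}\qquad(\mu,\nu,k)=(\gamma,\,\gamma,\,2+\sqrt5).\tag{2.7}$$
Let $\kappa=\min(\theta_*,1)$ and $B=\{a'\in[0,\infty)^2:\max_j|a_j'-a_j|\le\kappa/4\}$.

**Lemma 2.** *Let $(\mu,\nu,k)$ be either triple in (2.7).*

*(a) If $\theta\ge\theta_*-1$, then for all $a',a''\in B$,*
$$|r(a')-r(a'')|\lesssim\sqrt s\,\kappa^\mu\sum_j|(a_j')^\nu-(a_j'')^\nu|.$$

*(b) Let $u_*$ be sufficiently large, $\theta=m(u_*)$ and $\rho=g(\theta)$. If $\theta/2\le a_1'\le2\theta$ and $\phi(ku_*)/20\le a_0'\le\theta^2$, then*
$$\pi_0-r(a')\gtrsim\phi(u_*)^\mu\phi(ku_*)^\nu .$$

**Proof:** Write $u=m^{-1}(a_1')$, $v=m^{-1}(a_0')$ and $t=(v-u)/2$.

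(a) Since $B$ is a rectangle, it suffices to show in its interior that
$$a_j'\,|\partial r/\partial a_j'|\lesssim\sqrt s\,\kappa^\mu(a_j')^\nu .\tag{2.8}$$
With $D=\pi_0\phi(t-\theta/2)-\pi_1\phi(t+\theta/2)$, the left side is $|D|/[2\{u+m(u)\}]$ for $j=1$ and $|D|/[2\{v+m(v)\}]$ for $j=0$. On $B$ we have $a_0'\lesssim a_1'\asymp\theta_*$.

First let $\theta_*\le1$. Then $s\gtrsim1$ and $u,v\ge-C$. Hence $m(u)\asymp\phi(u)$ and $u+m(u)\asymp1+|u|$, and likewise for $v$. Since $\pi_1-\pi_0\le\rho\le g(\theta_*)\lesssim\theta_*\asymp\phi(u)$,
$$|D|\lesssim\phi(u)\phi(t)(1+|t|)e^{\theta|t|/2}.$$
Put $\Delta=|v-ku|$. Then $1+|t|\lesssim(1+\Delta)\{1+\min(|u|,|v|)\}$, and $\theta|t|\lesssim\phi(u)(|u|+\Delta)\lesssim1+\Delta$. By (2.6), the left side of (2.8) is at most
$$C\phi(u)^\mu\phi(v)^\nu(1+\Delta)e^{C\Delta-\Delta^2/(8k)}\lesssim\kappa^\mu(a_0')^\nu ,$$
which proves (2.8) for both $j$.

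Now let $\theta_*>1$. By (2.3), $u=-a_1+O(1)$ and $v=v_+-a_0+O(1)$. Also $\theta=a_0+a_1+O(1)$. Therefore
$$t-\theta/2=v_+/2-a_0+O(1),\qquad t+\theta/2=v_+/2+a_1+O(1).$$
We have $a_0=O(1)$ when $v>0$, and $\pi_j\le s/\Phi(-a_j)\le s\exp(a_j^2/2+C\theta_*)$. It follows that
$$|D|\le s\exp(-v_+^2/8+Cv_++C\theta_*).$$
By (2.3) and $s\lesssim\exp(-c\theta_*^2)$, the left side of (2.8) is at most
$$C\theta_*|D|\lesssim\sqrt s\,e^{-v_+^2/10}\lesssim\sqrt s\min(1,a_0')^{1/5}.$$
This proves (2.8), because $\nu\le1/5$ and $a_1'\ge1/4$.

(b) Since $(\log m)'(u)\le-u$, we have $u=u_*+O(1/u_*)$ and $v\le ku_*+O(1/u_*)$. The bound $a_0'\le\theta^2$ gives $v\ge1.4u_*$. So $t$ is large and $t\le(k-1)u_*/2+O(1/u_*)$. As $\pi_1-\pi_0\lesssim\theta$,
$$\begin{aligned}\pi_0-r(a')&=\pi_0\bar\Phi(t-\theta/2)-\pi_1\bar\Phi(t+\theta/2)\\&\ge\pi_0\theta\phi(t)/2-(\pi_1-\pi_0)\phi(t)/t\ \gtrsim\ \phi(u_*)\,\phi\{(k-1)u_*/2\}.\end{aligned}$$
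Apply (2.6) at $(u_*,ku_*)$. □

**Remark 1.** The sensitivity in Lemma 2(b) is visible at ordinary parameter values. Taking $(\bar u_0,\bar u_1)=(5,1)$ gives $\pi_0\approx0.457$, $\theta\approx0.288$ and $\theta-\theta_c(\rho)\approx2\times10^{-6}$. Lowering $\theta$ by this amount raises $R(\bar f)$ by about $0.006$.

To treat the sample we need the relative deviation inequality of Vapnik and Chervonenkis. The form below follows from Boucheron *et al.* (2005), Theorem 5.1.

**Theorem 1.** *Let $P_N$ be the empirical measure of $N$ independent draws from $P$, and consider a class of sets with shatter coefficient $S(\cdot)$. With probability at least $1-2\delta$, every set $F$ in the class satisfies*
$$\big|\sqrt{P_N(F)}-\sqrt{P(F)}\big|\le2\sqrt{\{\log S(2N)+\log(4/\delta)\}/N}.$$

For a unit vector $\omega$ and $u\in[-\infty,\infty]$, we call $q_i\in[0,1]$ *threshold weights* for $(\omega,u)$ if $q_i=1$ when $\omega\cdot z_i>u$ and $q_i=0$ when $\omega\cdot z_i<u$.

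**Lemma 3.** *Let $z_1,\dots,z_N$ be independent $N(0,I_d)$ vectors, where $\varepsilon^{1/5}n/2\le N\le n$. Let $\eta=C_0\sqrt{d\ell/N}$ for a large absolute constant $C_0$. With probability at least $1-3\varepsilon$, all threshold weights for all $(\omega,u)$, with average $\bar q$, satisfy $|\bar q^{1/2}-\bar\Phi(u)^{1/2}|\le\eta$ and*
$$|\bar q-\bar\Phi(u)|+|J(\bar q)-\phi(u)|+\Big\|\frac1N\sum_iq_iz_i-\phi(u)\omega\Big\|\lesssim\sqrt\ell\,\eta(\sqrt{\bar q}+\eta).$$

**Proof:** Intersections of two open or closed halfspaces have $\log S(2N)\lesssim d\ell$. Theorem 1 with $\delta=\varepsilon$ therefore bounds their deviations by $\eta$. The weights lie between the indicators of an open halfspace and its closure, which have the same probability. This proves the first claim and bounds the first term. For the second term, use $|J(p)-J(p')|\le J(|p-p'|)$, the upper bound on $J$, and $\eta^2\ge\varepsilon$.

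For the third term, let $H=\lceil4N\eta^2\rceil$. There are at most $e^{H\ell}$ index sets of size at most $H$. By Gaussian concentration, each satisfies $\|\sum z_i\|\le\sqrt H(\sqrt d+2\sqrt{H\ell})\le3H\sqrt\ell$, except with probability $e^{-2H\ell}$. So all of them do, except with probability $\varepsilon$.

Fix a unit vector $\tilde\omega$ and let $T=\sqrt{2\ell}$. Since $\bar\Phi(T)\le\eta^2$, at most $H$ indices have $\tilde\omega\cdot z_i>T$. Hence $N^{-1}\sum_i(\tilde\omega\cdot z_i-T)_+\lesssim\sqrt\ell\,\eta^2$. Its population counterpart is at most $\phi(T)\le\eta^2$. Thus
$$\frac1N\sum_iq_i(\tilde\omega\cdot z_i)_+=\int_0^T\frac1N\sum_iq_i1\{\tilde\omega\cdot z_i>t\}\,dt+O(\sqrt\ell\,\eta^2),$$
and the integrand is within $\eta\{2\bar\Phi(u)^{1/2}+\eta\}$ of its population value. Subtract the same identity for $-\tilde\omega$, use $E(z_11\{\omega\cdot z_1>u\})=\phi(u)\omega$, and take the supremum over $\tilde\omega$. □

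Let $n_j$ be the class sizes, $\hat\pi_j=n_j/n$ and $\hat\rho=\log(n_1/n_0)$. Let $\bar z_j$ be the mean of the $z_i$ in class $j$. Write the difference of the sample means as
$$\theta e_1+\bar z_0+\bar z_1=\hat\theta\omega_0,\qquad\hat\theta\ge0,\quad\|\omega_0\|=1.$$
When $\hat w\ne0$, let $\hat\omega,\hat u_0,\hat u_1$ be the coordinates (2.1) of $\hat f$.

The next proposition compares $\hat f$ with the population SVM at $(\hat\theta,\hat\rho)$. Its proof uses the reduced convex hulls of Bennett and Bredensteiner (2000). The main point is that the dimension enters the remainder through $d/n$, rather than $(d/n)^{1/2}$.

**Proposition 2.** *Suppose that $\min(s,\theta_*)\ge\varepsilon^{1/5}$, and put $\tau=\ell^2\sqrt\varepsilon/s$. There are an event $G$ and random variables $V\ge0$ and $\theta^\circ\ge\theta_c(\hat\rho)$, defined on $G$, such that*
$$\mathrm{pr}(G^c)\lesssim\varepsilon,\qquad E(V1_G)\lesssim(n^{-1/2}+\ell^3\varepsilon)/s^2 .$$
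*With $a^\circ=A(\theta^\circ,\hat\rho)$, the following hold on $G$.*

*(a) $\|a^\circ-A(\hat\theta,\hat\rho)\|_1\le V$. If $\hat w\neq0$, then also $|\theta^\circ-\hat\theta|\le V$.*

*(b) $\|a^\circ-a\|_1\lesssim\tau$ and $a^\circ\in B$.*

*(c) If $\hat w=0$, then $\hat f\equiv1$. If $\hat w\ne0$, then $\theta\ge\theta_*-1$, $\theta\|\hat\omega-e_1\|\lesssim\tau$ and $|m(\hat u_j)-a_j|\lesssim\ell\tau$.*

*(d) $|R(\hat f)-r(a^\circ)|\lesssim\ell\varepsilon^{1/5}$.*

**Proof:** Let $G$ be the event that $|\hat\pi_1-\pi_1|\le\sqrt{\varepsilon\ell}$ and that the conclusion of Lemma 3 holds in both classes, with $\eta_j=C_0\sqrt{d\ell/n_j}$. The first condition gives $n_j\ge ns/2$. Hoeffding's inequality and Lemma 3, applied conditionally on the labels, give $\mathrm{pr}(G^c)\lesssim\varepsilon$. We work on $G$. Lemma 3 with $u=-\infty$ gives $\|\bar z_j\|\lesssim\sqrt\ell\,\eta_j\lesssim\tau$.

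(a) For $0<p\le\min_j\hat\pi_j$, let $K(p)$ be the set of vectors
$$\psi=\frac1n\sum_j\sum_{i\in\text{class }j}q_i(z_i-\bar z_j),$$
where $q\in[0,1]^n$ and the weights $1-q_i$ sum to $np$ in each class. Put $M(p)=\sum_j\hat\pi_jJ(p/\hat\pi_j)$. A vector $\psi$ maximizes $\omega\cdot\psi$ over $K(p)$ exactly when its weights are threshold weights in direction $\omega$ in each class. The class averages of the weights satisfy $\hat\pi_j\bar q_j=\hat\pi_j-p\le1-2p$. So Lemma 3 shows that every such maximizer satisfies
$$\|\psi-M(p)\omega\|\le L(p):=C\ell^{3/2}\{\sqrt{\varepsilon(1-2p)}+\varepsilon\}.\tag{2.9}$$
The lower bound on $J$ gives $M(p)\gtrsim p(1-2p)$. Considering the cases $1-2p\le\varepsilon$ and $1-2p>\varepsilon$, we get
$$\min\{L(p),\,L(p)^2/M(p)\}\lesssim\ell^3\varepsilon/p.\tag{2.10}$$

Define $W=\sup_p|\max_{\psi\in K(p)}\omega_0\cdot\psi-M(p)|$. By (2.9), $W\lesssim\ell^{3/2}\sqrt\varepsilon$ on $G$. There is also a bound free of $d$. Given the labels, the residuals $z_i-\bar z_j$ are independent of $\omega_0$ and their joint law is rotation invariant. So the law of $W$ is unchanged if $\omega_0$ is replaced by $e_1$. If $F_j$ is the empirical cdf of the $e_1\cdot z_i$ in class $j$, the difference in the definition of $W$ then equals
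$$\sum_j\hat\pi_j\Big\{\int_{p/\hat\pi_j}^1(F_j^{-1}-\Phi^{-1})-(1-p/\hat\pi_j)\,e_1\cdot\bar z_j\Big\}.$$
Its absolute value is at most $2\sum_j\hat\pi_j\int|F_j-\Phi|$. The conditional mean of $\int|F_j-\Phi|$ is at most $n_j^{-1/2}\int(\Phi\bar\Phi)^{1/2}$. Hence $E(W1_G)\lesssim n^{-1/2}$.

The subgradient conditions for $\hat f$ give $q_i\in[0,1]$, equal to $0$ if $y_i\hat f(x_i)<1$ and to $1$ if $y_i\hat f(x_i)>1$, such that
$$\sum_i(1-q_i)y_i=0,\qquad\frac1n\sum_i(1-q_i)y_ix_i=2\Lambda\hat w.\tag{2.11}$$
Let $n\hat s$ be the common class sum of the $1-q_i$. By (2.11), the empirical hinge risk of $\hat f$ is $2\hat s-2\hat w\cdot\Lambda\hat w$. It is at least the training error, which by Lemma 3 is at least $R_B-C\ell\sqrt\varepsilon$. Proposition 1 therefore gives $\hat s\ge s/6$.

From now on, $K,M,L$ are evaluated at $\hat s$. By (2.11), the weights $q_i$ define the point
$$\hat\psi=\hat s\hat\theta\omega_0-2\Lambda\hat w\in K.$$
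Comparison with the zero function gives $\hat w\cdot\Lambda\hat w\le1$, so $\|2\Lambda\hat w\|\le\zeta:=2n^{-1/2}$. Hence
$$\hat s\hat\theta\le M+W+\zeta.\tag{2.12}$$

Suppose that $\hat w\ne0$. By (2.1), $\hat\psi$ maximizes $\hat\omega\cdot\psi$ over $K$. Then (2.9) gives $\|\hat s\hat\theta\omega_0-M\hat\omega\|\le L+\zeta$, and so
$$|\hat s\hat\theta-M|\le L+\zeta,\qquad M\|\hat\omega-\omega_0\|\le2(L+\zeta).\tag{2.13}$$
Let $\psi_0$ maximize $\omega_0\cdot\psi$ over $K$. By (2.9) and (2.13), $\|\psi_0-\hat\psi\|\le4(L+\zeta)$. Since $\hat\omega\cdot(\psi_0-\hat\psi)\le0$,
$$M-W-\zeta-\hat s\hat\theta\ \le\ \omega_0\cdot(\psi_0-\hat\psi)\ \le\ (\omega_0-\hat\omega)\cdot(\psi_0-\hat\psi)\ \le\ 8(L+\zeta)^2/M .$$
Use this bound if $\zeta\le L\le M$, and the first bound in (2.13) otherwise. With (2.10) and (2.12), we obtain
$$|\hat\theta-M/\hat s|\le V:=C(W+n^{-1/2})/s+C\ell^3\varepsilon/s^2 .$$

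Put $\theta^\circ=M/\hat s$ and $u_j^\circ=\Phi^{-1}(\hat s/\hat\pi_j)$. The numbers $m(u_j^\circ)$ sum to $\theta^\circ$, and $g\{m(u_1^\circ)\}-g\{m(u_0^\circ)\}=\hat\rho$. So $\theta^\circ\ge\theta_c(\hat\rho)$ and $a_j^\circ=m(u_j^\circ)$.

If $\hat w=0$, then $\hat f$ is the best constant, so $\hat s=\min_j\hat\pi_j$ and $\theta^\circ=\theta_c(\hat\rho)$. In this case (2.12) gives $\hat\theta\le\theta^\circ+V$. Thus in both cases $|\theta^\circ-\max\{\hat\theta,\theta_c(\hat\rho)\}|\le V$, and Lemma 1(a) completes the proof of (a).

(b) On $G$ we have $V\lesssim\tau$, $|\hat\theta-\theta|\lesssim\tau$ and $|\hat\rho-\rho|\lesssim\sqrt{\varepsilon\ell}/s$. Lemma 1 and (2.4) give $\|a^\circ-a\|_1\lesssim\tau$. Finally, $\ell\tau\le\ell^3\varepsilon^{3/10}$ is much smaller than $\kappa\ge\varepsilon^{1/5}$.

(c), (d) If $\hat w=0$, one coordinate of $a^\circ$ vanishes. As $a^\circ\in B$, we must have $a_0^\circ=0<a_1^\circ$. So $n_0<n_1$, $\hat f\equiv1$ and $R(\hat f)=\pi_0=r(a^\circ)$.

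Let $\hat w\ne0$. By (a) and (b), $\theta^\circ$ is within $C\tau$ of both $\theta$ and $\theta_*$, so $\theta\ge\theta_*-1$. Since $M=\hat s\theta^\circ\gtrsim s\theta$, (2.13) gives $\theta\|\hat\omega-\omega_0\|\lesssim\tau$. Also $\theta\|\omega_0-e_1\|\le2\|\bar z_0+\bar z_1\|\lesssim\tau$.

The class average of the weights is $\bar q_j=\bar\Phi(u_j^\circ)$. By Lemma 3,
$$\frac{|\Phi(\hat u_j)-\Phi(u_j^\circ)|+|\phi(\hat u_j)-\phi(u_j^\circ)|}{\Phi(u_j^\circ)}\lesssim\frac\tau\ell(\sqrt{\bar q_j}+\eta_j),$$
and the right side is small. We have $\bar q_j\lesssim a_j^\circ$ and $\eta_j\lesssim\tau$, and Proposition 1 with (b) gives $a_j^\circ\lesssim\sqrt\ell$. So $\hat a_j=m(\hat u_j)$ satisfies
$$|\hat a_j-a_j^\circ|\lesssim\tau\big(\sqrt{a_j^\circ}+\tau\big),\qquad\text{and hence}\qquad\big|\sqrt{\hat a_j}-\sqrt{a_j^\circ}\big|\lesssim\tau .$$
This proves (c) and shows that $\hat a\in B$. By (2.2), $|R(\hat f)-r(\hat a)|\lesssim\tau$. By Lemma 2(a) with $\nu=1/5$, $|r(\hat a)-r(a^\circ)|\lesssim\sqrt s\,\tau^{2/5}$. Both bounds are at most $C\ell\varepsilon^{1/5}$. □

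We now turn to the main results. The first applies to all methods, and uses Le Cam's two-point argument (Tsybakov, 2009, Chapter 2).

**Proposition 3.** *Let $n$ exceed an absolute constant, and let $d$ and $\Sigma$ be arbitrary. There are two Gaussian problems with covariance $\Sigma$ such that every statistic $T$ satisfies*
$$E|T-R(\bar f)|\gtrsim(\log n/n)^{1/10}$$
*in at least one of them. The same holds with $R(\tilde f)$ in place of $T$, for any decision function $\tilde f$ computed from the sample. This includes the SVM with any data-driven tuning parameter.*

**Proof:** Choose $u_*>0$ with $\phi(5u_*)=\sqrt{\log n/n}$, so that $u_*\sim\sqrt{\log n}/5$. Put $\theta=m(u_*)\asymp(\log n/n)^{1/50}$, $\rho=g(\theta)$ and $\rho'=\rho-n^{-1/2}>0$. The two problems have the same class means, and log prior ratios $\rho$ and $\rho'$. The error rates of any fixed rule in the two problems differ by at most $n^{-1/2}$.

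In the first problem, $R(\bar f)=\pi_0$. For the second, let $a'=A(\theta,\rho')$. By (2.5) and convexity,
$$n^{-1/2}=g(\theta)-g(\theta-a_0')+g(a_0')\le2a_0'g'(\theta)\le2a_0'/u_* .$$
So $a_0'\ge\phi(5u_*)/20$. Lemma 1(b) and (2.4) give $a_0'\lesssim\sqrt{\log n/n}$, so $a_0'\le\theta^2$. Lemma 2(b) with $k=5$ now shows that the two values of $R(\bar f)$ differ by some $\delta\gtrsim(\log n/n)^{1/10}$.

The Kullback–Leibler divergence between the two sample distributions is at most $n(\rho-\rho')^2/8=1/8$. Their total variation distance is therefore at most $1/4$, and the two expected losses of $T$ sum to at least $3\delta/4$. For $\tilde f$, apply this with $T$ equal to the error rate of $\tilde f$ in the first problem, which changes the losses by at most $n^{-1/2}$. □

**Proposition 4.** *There are absolute constants $c,C>0$ with the following property. If $1\le d\le cn$ and $\Sigma,\lambda$ satisfy (1.1), then*
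$$c\Big\{\Big(\frac{\log n}n\Big)^{1/10}+\Big(\frac dn\Big)^\gamma\Big\}\le\sup E|R(\hat f)-R(\bar f)|\le C\Big\{\Big(\frac{\log n}n\Big)^{1/10}+\Big(\frac dn\Big)^\gamma\Big\},$$
*where $\gamma=(3-\sqrt5)/4$ and the supremum is over all distinct class means and positive priors.*

**Proof:** Since $\gamma<1/5$, terms of order $\ell\varepsilon^{1/5}$ are $o(\varepsilon^\gamma)$ as $\varepsilon\to0$.

*Upper bound.* If $\theta_*<\varepsilon^{1/5}$, then $\rho\le g(\theta_*)\lesssim\varepsilon^{1/5}$, and every rule has error rate $1/2+O(\varepsilon^{1/5})$.

If $s<\varepsilon^{1/5}$, then $R(\bar f)\le2\varepsilon^{1/5}$. The training error of $\hat f$ is at most the SVM objective of any fixed linear function. Take $\bar f$ if $\theta\le n^{1/4}$, and $e_1\cdot x-\theta/2$ otherwise. By Proposition 1, the expected objective is at most $2s+Cn^{-1/2}$. Theorem 1, applied to the error sets of linear rules, gives $ER(\hat f)\le2s+C\sqrt{\varepsilon\ell}\lesssim\varepsilon^{1/5}$.

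In the remaining case Proposition 2 applies. If $\theta<\theta_*-1$, then $\hat f=\bar f\equiv1$ on $G$. So assume $\theta\ge\theta_*-1$. Let $\xi=e_1\cdot(\bar z_0+\bar z_1)$ and $\chi=\|\bar z_0+\bar z_1\|^2-\xi^2$. Then $\hat\theta^2=(\theta+\xi)^2+\chi$, so
$$\theta-|\xi|\le\hat\theta\le\theta_*+|\xi|+\chi/(2\theta_*).$$
By Lemma 1 and Proposition 2(a), $\|a^\circ-a\|_1\le\delta_1+\delta_2$ on $G$, where
$$\delta_1=V+2\theta_c(\hat\rho-\rho)+|\xi|,\qquad\delta_2=\chi/(2\theta_*).$$
Split the segment from $a$ to $a^\circ$, which lies in $B$, into pieces of lengths at most $\delta_1$ and $\delta_2$. Apply Lemma 2(a) with the first triple of (2.7) on the first piece and the second triple on the second. This gives
$$|r(a^\circ)-r(a)|\lesssim\sqrt s\,\{\delta_1^{1/5}+(\kappa\delta_2)^\gamma\}\le\sqrt s\,(\delta_1^{1/5}+\chi^\gamma).$$
On $G$ we have $n_j\ge ns/2$ and $|\hat\rho-\rho|\lesssim|\hat\pi_1-\pi_1|/s$. With (2.4), these yield
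$$E(\delta_11_G)\lesssim\big(\sqrt{\log n/n}+\ell^3\varepsilon\big)/s^2,\qquad E(\chi1_G)\lesssim\varepsilon/s .$$
Apply Jensen's inequality. The factor $\sqrt s$ absorbs $s^{-2/5}$ and $s^{-\gamma}$, and Proposition 2(d) finishes the upper bound.

*Lower bound.* By Proposition 3, we may assume $\varepsilon^\gamma\ge(\log n/n)^{1/10}$. The limits below are uniform over such $(n,d)$ as $\varepsilon\to0$, and in this range $d\to\infty$.

Let $k=2+\sqrt5$ and choose $u_*>0$ with $\phi(u_*)\phi(ku_*)=\varepsilon$. Put $\theta=m(u_*)$ and $\rho=g(\theta)$. Then $R(\bar f)=\pi_0=s\to1/2$ and $\theta\asymp\varepsilon^{1/(1+k^2)}$, so Proposition 2 applies. We have
$$\varepsilon/\theta\sim\phi(ku_*)\asymp\varepsilon^{k^2/(1+k^2)},\qquad\frac{k^2}{1+k^2}<0.95<5\gamma .$$
Since $\sqrt{\log n/n}\le\varepsilon^{5\gamma}$, it follows that $\delta_1=o_p(\varepsilon/\theta)$.

Given the labels, $\chi$ is $n_0^{-1}+n_1^{-1}$ times a chi-squared variable with $d-1$ degrees of freedom. So $\chi/\varepsilon\to4$ in probability, and
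$$\hat\theta-\theta=\{2+o_p(1)\}\,\varepsilon/\theta .$$
Now use $\|a^\circ-A(\hat\theta,\rho)\|_1\le\delta_1$ and Lemma 1(c). With probability tending to one, $\varepsilon/(2\theta)\le a_0^\circ\le3\varepsilon/\theta$ and $\theta/2\le a_1^\circ\le2\theta$. Lemma 2(b) then gives
$$\pi_0-r(a^\circ)\gtrsim\{\phi(u_*)\phi(ku_*)\}^\gamma=\varepsilon^\gamma .$$
By Proposition 2(d), $R(\bar f)-R(\hat f)\gtrsim\varepsilon^\gamma$ with probability tending to one. □

**Remark 2.** In the last example the SVM is better than its limit, because the noise coordinates inflate $\hat\theta$ and move the solution out of the region (1.2). The SVM can also be worse than its limit. Fix $d$ and take the second problem of Proposition 3. The event $\hat\rho\ge\rho+n^{-1/2}$ has probability bounded away from zero. On it, $\theta_c(\hat\rho)-\theta\gtrsim u_*n^{-1/2}$ by the formula for $g'$, whereas $V+|\hat\theta-\theta|=O_p(n^{-1/2})$. So by Proposition 2(a) and (c), with probability bounded away from zero, $\hat f\equiv1$ and $R(\hat f)-R(\bar f)\gtrsim(\log n/n)^{1/10}$.

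The problems used above depend on $n$. Slow convergence also occurs at every fixed point of the curve in Jeon's univariate model.

**Proposition 5.** *Let the classes $-1$ and $+1$ be $N(0,1)$ and $N(\theta,1)$, with $\rho>0$ fixed and $\theta=\theta_c(\rho)$. Let $0\le\lambda\le1/n$. Put $u=\Phi^{-1}(e^{-\rho})$, $h=\theta+u$, $\sigma^2=(2+h^2+uh)/\pi_0$ and*
$$b_n=\frac{2\pi_0\,\sigma^{1/4}}{(2\pi)^{3/8}}\cdot\frac{\exp(h\sqrt{\log n}/4-h^2/8)}{n^{1/8}\sqrt{\log n}} .$$
*Then, with $Z\sim N(0,1)$,*
$$\Big(\hat w\sqrt{\log n},\ \frac{R(\bar f)-R(\hat f)}{b_n}\Big)\longrightarrow\big(2\cdot1\{Z>0\},\ Z_+^{1/4}\big)\quad\text{in distribution.}$$

**Proof:** We work on $G$, where $n_0<n_1$ for large $n$. Let $T_n$ be the mean of the $n_0$ smallest inputs of class 1, minus the mean input of class 0. Then
$$n_0T_n=\max_t\sum_iQ_t(x_i,y_i),\qquad Q_t(x,y)=(t-x)1\{y=-1\}-(t-x)_+1\{y=1\}.$$
Using $\pi_1\Phi(u)=\pi_0$ and $m(u)=\theta$, we find that $EQ_t$ and its derivative vanish at $t=h$, and that $EQ_h^2=\pi_0^2\sigma^2$.

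The sum is concave in $t$ and has slope $O_p(\sqrt n)$ at $h$. It is maximized at the $n_0$th smallest input of class 1, which is $h+O_p(n^{-1/2})$. So its maximum exceeds its value at $h$ by $O_p(1)$, and $\sqrt n\,T_n\to\sigma Z$ in distribution.

If $\hat w=0$, then $\hat f=\bar f$ and $\hat s=\hat\pi_0$. By (2.11), the mean of class 0 is then an average of class 1 inputs with weights at most $1/n_0$. Hence $T_n\le0$.

If $\hat w\ne0$, Proposition 2(c) gives $\hat w>0$, $\hat u_0\to\infty$ and $\hat u_1=u+O(\ell^3n^{-1/2})$. By (2.1), $\hat w\sim2/\hat u_0$. In class 1, the weights $1-q_i$ have total $n_0-\sum_{\text{class }0}q_i$ and are placed on the smallest inputs. So (2.11) becomes
$$T_n=\frac1{n_0}\sum_{\text{class }0}q_i(z_i+h')+\frac{2\lambda\hat w}{\hat\pi_0},$$
where $h'$ lies between $\theta+\hat u_1$ and the $n_0$th smallest input of class 1. Thus $h'=h+o_p(1)$. The right side is nonnegative with probability tending to one, since $q_i>0$ requires $z_i\ge\hat u_0$.

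The events $\{\hat w\ne0\}$ and $\{T_n>0\}$ therefore agree with probability tending to one. On them, Lemma 3 and the inequality $\ell^2\{\bar\Phi(\hat u_0)/n\}^{1/2}\le\bar\Phi(\hat u_0)+\ell^4/n$ give
$$T_n=\{1+o_p(1)\}\phi(\hat u_0)+O_p(\ell^4/n).$$
As $\sigma Z$ has no atom at zero, $\phi(\hat u_0)=\{1+o_p(1)\}T_n$ and $\hat u_0=\sqrt{\log n}+o_p(1)$. This gives the limit of the slope. Finally, by (2.2),
$$R(\bar f)-R(\hat f)=\pi_0\bar\Phi\Big(\frac{\hat u_0-\hat u_1-\theta}2\Big)-\pi_1\bar\Phi\Big(\frac{\hat u_0-\hat u_1+\theta}2\Big).$$
The second term is negligible relative to the first. Using $\bar\Phi(t)\sim\phi(t)/t$ and $e^{-\hat u_0^2/8}=\{\sqrt{2\pi}\,\phi(\hat u_0)\}^{1/4}$, the first term equals $\{1+o_p(1)\}\,b_n(\sqrt n\,T_n/\sigma)^{1/4}$. □

## 3. Discussion

The curve (1.2) was introduced to exhibit inconsistency of the linear SVM. It also governs how well the population SVM describes a finite sample. Near the curve, one margin moves far into the tail of the minority class, where a very small mass determines its position. The decision boundary lies halfway between the margins, where there is much more mass, so small perturbations have a large effect on the error rate.

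At a fixed univariate problem on the curve, this effect gives the rate $n^{-1/8+o(1)}$. With probability tending to one, the error rate there is no larger than its limit, which resembles the dipping phenomenon of Loog and Duin (2012). Over all problems, the two terms of (1.3) have different sources. The first comes from fluctuations of the class sizes, and the second from the upward bias of the distance between the sample means.

Our results measure the distance to the unpenalized limit $R(\bar f)$, and not the excess over the Bayes risk. Proposition 3 holds for every tuning method, but the upper bound and the dimension term in Proposition 4 are proved only under (1.1). We have not determined the uniform rate for larger penalties or for unequal covariances.
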